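# A Short Proof of Strong Duality in Set-Valued Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa's strong duality theorem for compact-valued, convexlike set optimization problems under the Slater condition is proved by a single separation. One clause of the printed statement, that the multiplier is nonzero, is false in general and has to be dropped. A necessary and sufficient condition for that clause is given, so the printed conclusion is obtained in every case where it is true.

**Keywords.** Set optimization, Lagrange multiplier, strong duality, geometric difference.

## 1 Introduction and Preliminaries

In set-valued optimization one may compare single points of the values of the objective (the vector criterion) or the values themselves (the set criterion). For the set criterion, Kuroiwa [6, Theorem 2.1] stated a strong duality theorem without proof; see also the related notes [7, 8]. This note proves that theorem, with one necessary correction.

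Corley [1] obtained a multiplier rule for the vector criterion. Hernández and Rodríguez-Marín [3] and Lalitha and Dhingra [9] obtained rules for the set criterion, under additional assumptions on the optimal value. Schrage [11], whose account of these three results I follow, showed that the additional assumptions force the solution to be a weak solution for the vector criterion. Kuroiwa's assumptions do not force this (Example 2.2). Multiplier rules for the set criterion are also the subject of [4], which I have not been able to compare with the argument below. I know of no published proof of Kuroiwa's statement itself.

The proof given here follows the classical separation argument for convex programs, used in [1, 11], with one change. Each value $F(x)$ is replaced by the set of translations $z$ for which $F(x)$ lies strictly below $F(x_0)+z$, where $x_0$ is the given solution. This set is a geometric (Minkowski–Pontryagin) difference, and such differences are already used in set optimization [2, 5]. After this change, separating one open convex set from the origin gives both the multiplier and the function $\mu$ of the theorem. No embedding of sets into a vector space, nonlinear scalarization or earlier multiplier rule is needed.

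The setting is that of [6]. We are given a nonempty set $X$, a real topological vector space $Y$ and a real normed space $Z\neq\{\theta\}$, where $\theta$ denotes the origin. The cones $K\subset Y$ and $L\subset Z$ are convex and pointed, contain $\theta$ and have nonempty interior. In particular, $\theta\notin\operatorname{int}L$ and $L+\operatorname{int}L\subset\operatorname{int}L$. The cones of continuous linear functionals that are nonnegative on $K$ and on $L$ are denoted by $K^+$ and $L^+$. The maps $F:X\to2^Z$ and $G:X\to2^Y$ have nonempty values, and $\operatorname{Gr}(G)=\{(x,y)\mid y\in G(x)\}$. The primal problem is

$$\text{(SP)}\qquad\begin{array}{ll}\text{Minimize}&F(x)\\ \text{subject to}&G(x)\cap(-K)\neq\emptyset.\end{array}$$

We write $y\le_Ky'$ if $y'-y\in K$. For nonempty $A,B\subset Z$, put

$$A\le^l_LB\iff B\subset A+L,\qquad\qquad A\prec B\iff B\subset A+\operatorname{int}L.$$

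The relation $\prec$ is written $\le^l_{\operatorname{int}L}$ in [6].

The only result quoted in the proofs is the Hahn–Banach separation theorem [10, Theorem 3.4(a)], in the following form.

**(HB)** *In a real topological vector space, let $C$ be a nonempty open convex set and $R$ a convex cone with $\theta\in R$ and $C\cap R=\emptyset$. Then some continuous linear functional is positive on $C$ and nonpositive on $R$.*

We also use two standard consequences of compactness.

**Lemma 1.1** *Let $A\subset Z$ be nonempty and compact. Then*

(a) *$A\prec A$ is false;*

(b) *for each nonempty $B\subset Z$, the set $\{z\in Z\mid B\prec A+z\}$ is open and nonempty.*

*Proof.* (a) Otherwise $A\subset E+\operatorname{int}L$ for some finite $E\subset A$. Then every point of $E$ has a predecessor in $E$ for the strict partial order defined by $\operatorname{int}L$. This is impossible in a nonempty finite set.

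(b) A compact subset of the open set $B+\operatorname{int}L$ stays inside it under small translations, which gives openness. Take $b\in B$ and $e\in\operatorname{int}L$. Since $A$ is bounded, $e+(A-b)/n\subset\operatorname{int}L$ for large $n$, and then $B\prec A+ne$. ∎

## 2 Strong Duality of Set-Valued Set Optimization

**Definition 2.1 (Solutions of the Primal Problem [6])** A point $x\in X$ is *feasible* if it satisfies the constraint of (SP). A feasible point $x_0$ is

(i) *minimal* if $F(x_0)\le^l_LF(x)$ for every feasible $x$ with $F(x)\le^l_LF(x_0)$;

(ii) *weak minimal* if no feasible $x$ satisfies $F(x)\prec F(x_0)$.

The assumptions of [6] are as follows.

**(H1)** The values of $F$ are nonempty, compact and convex.

**(H2)** Given $(x_1,y_1),(x_2,y_2)\in\operatorname{Gr}(G)$ and $\lambda\in(0,1)$, some $(x,y)\in\operatorname{Gr}(G)$ satisfies
$$F(x)\le^l_L(1-\lambda)F(x_1)+\lambda F(x_2),\qquad y\le_K(1-\lambda)y_1+\lambda y_2.$$

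**(H3)** $G(x')\cap(-\operatorname{int}K)\neq\emptyset$ for some $x'\in X$.

**Theorem 2.1 (Strong Duality)** *Assume (H1)–(H3), and let $x_0$ be a minimal or weak minimal solution of (SP). Then there are $y_0^*\in K^+$ and $\mu:\operatorname{int}L\to(0,\infty)$ such that*

(i) *$1/\mu$ is affine on $\operatorname{int}L$;*

(ii) *for every $a\in\operatorname{int}L$, no $(x,y)\in\operatorname{Gr}(G)$ satisfies $F(x)+T_a(y)\prec F(x_0)$, where $T_a(y)=\langle y_0^*,y\rangle\mu(a)a$.*

*Proof.* Put

$$U(x)=\{z\in Z\mid F(x)\prec F(x_0)+z\},\qquad C=\bigcup_{x\in X}U(x)\times\bigl(G(x)+\operatorname{int}K\bigr).$$

By Lemma 1.1(b), every $U(x)$ is open and nonempty, and hence so is $C$.

*The set $C$ is convex.* For $i=1,2$, let $z_i\in U(x_i)$ and $w_i\in y_i+\operatorname{int}K$, where $y_i\in G(x_i)$. Given $\lambda\in(0,1)$, take $(x,y)$ from (H2). Then $(1-\lambda)w_1+\lambda w_2\in y+\operatorname{int}K$. Also $(1-\lambda)z_1+\lambda z_2\in U(x)$, because for each $b\in F(x_0)$,

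$$(1-\lambda)(b+z_1)+\lambda(b+z_2)\in(1-\lambda)F(x_1)+\lambda F(x_2)+\operatorname{int}L\subset F(x)+\operatorname{int}L.$$

*The origin is not in $C$.* Otherwise some feasible $x$ satisfies $F(x)\prec F(x_0)$, which weak minimality forbids. If $x_0$ is minimal, we get $F(x_0)\le^l_LF(x)\prec F(x_0)$, contrary to Lemma 1.1(a).

By (HB) with $R=\{(\theta,\theta)\}$, there are continuous linear functionals $z_0^*$ and $y_0^*$ such that

$$\langle z_0^*,z\rangle+\langle y_0^*,w\rangle>0\qquad\text{for all }(z,w)\in C.\tag{1}$$

Since $C+(L\times K)\subset C$, we have $z_0^*\in L^+$ and $y_0^*\in K^+$. By (H3), $U(x')\times\{\theta\}\subset C$, so $z_0^*\neq\theta$. Thus $z_0^*$ attains no minimum on an open set. In particular it is positive on $\operatorname{int}L$, and

$$\mu(a)=1/\langle z_0^*,a\rangle$$

satisfies (i).

Now let $(x,y)\in\operatorname{Gr}(G)$. Letting $w$ tend to $y$ within $y+\operatorname{int}K$ in (1), we get $\langle z_0^*,z\rangle\ge-\langle y_0^*,y\rangle$ for all $z\in U(x)$. This inequality is strict, since $U(x)$ is open. But $z=-T_a(y)$ gives equality. Hence $-T_a(y)\notin U(x)$, which is (ii). ∎

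Of (H1), the proof used only the compactness of the single value $F(x_0)$.

In [6] the theorem is printed with $y_0^*\in K^+\setminus\{\theta\}$. That form is false, even for a scalar problem with an active constraint.

**Example 2.1** Let $X=Y=Z=\mathbb R$, $K=L=[0,\infty)$, $F(x)=\{x^2\}$ and $G(x)=\{x\}$. Then (H1)–(H3) hold and $x_0=0$ is minimal. If $y_0^*>0$, then for any $\mu$ and $a$ we have $T_a(y)=cy$ with $c>0$. The point $x=y=-c/2$ violates (ii), since $x^2+cy=-c^2/4<0$.

The next theorem determines exactly when the printed form holds. Its condition says that tightening the constraint has a cost of at least linear order.

**Theorem 2.2 (Nonzero Multipliers)** *Under the assumptions of Theorem 2.1, the conclusion can be achieved with $y_0^*\neq\theta$ if and only if the following holds.*

**(H4)** *There are $e\in\operatorname{int}L$ and $k\in K$ such that no $t\ge0$ and $(x,y)\in\operatorname{Gr}(G)$ satisfy both $y+tk\le_K\theta$ and $F(x)\prec F(x_0)+te$.*

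*Proof.* Under (H4), the ray $R=\{(te,-tk)\mid t\ge0\}$ misses $C$. Applying (HB) to this ray, we obtain (1) together with $\langle z_0^*,e\rangle\le\langle y_0^*,k\rangle$. The rest of the preceding proof is unchanged. It gives $\langle z_0^*,e\rangle>0$, so $y_0^*\neq\theta$.

Conversely, suppose that (ii) holds with $y_0^*\in K^+\setminus\{\theta\}$. Fix $a\in\operatorname{int}L$ and $k\in\operatorname{int}K$. Then $\langle y_0^*,k\rangle>0$, so $e=T_a(k)\in\operatorname{int}L$. If $t$ and $(x,y)$ satisfied both relations in (H4), then $T_a(y)+te=T_a(y+tk)\in-L$. This would give $-T_a(y)\in te+L\subset U(x)$, contrary to (ii). ∎

For instance, if $F(x)\prec F(x_0)$ for some infeasible $x$, then (ii) itself excludes $y_0^*=\theta$, and the printed form holds.

The following example shows that Theorem 2.1 covers solutions which the vector criterion does not detect.

**Example 2.2** Let $Z=\mathbb R^2$, $L=\mathbb R^2_+$, $Y=\mathbb R$, $K=[0,\infty)$ and $G\equiv\{-1\}$. Let $A$ be the segment from $(-2,2)$ to $(2,-2)$. On $X=\{(s,t)\in\mathbb R^2_+\mid s+t\le1\}$, put

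$$F(s,t)=(1-s-t)A+s(-3,1)+t(1,-3).$$

Then (H1)–(H3) hold. If $F(s,t)\le^l_LA$, comparing the least values of each coordinate gives $3t\le s$ and $3s\le t$, so $s=t=0$. Hence $x_0=(0,0)$ is minimal. However, each $b\in F(x_0)=A$ is strictly dominated by $b-(1,1)$, which belongs to some $F(s,1-s)$. So $x_0$ is not a weak solution for the vector criterion.

## 3 Saddle Points of Set-Valued Set Optimization

Let $\mathcal L_+(Y,Z)$ be the set of linear maps $T:Y\to Z$ with $T(K)\subset L$; it contains every $T_a$. The Lagrangian is $\Lambda(x,y,T)=F(x)+T(y)$. Let $\Phi_w(T)$ be the family of those sets $A=\Lambda(x,y,T)$, $(x,y)\in\operatorname{Gr}(G)$, for which no $(\tilde x,\tilde y)\in\operatorname{Gr}(G)$ satisfies $\Lambda(\tilde x,\tilde y,T)\prec A$. The weak dual problem of [6] is

$$(w\text{SD})\qquad\begin{array}{ll}\text{Maximize}&\Phi_w(T)\\ \text{subject to}&T\in\mathcal L_+(Y,Z).\end{array}$$

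**Definition 3.1 (Weak Saddle Points and Dual Solutions [6])** Let $(x_0,y_0)\in\operatorname{Gr}(G)$ and $T_0\in\mathcal L_+(Y,Z)$.

(i) The triple $(x_0,y_0,T_0)$ is a *weak saddle point* if $\Lambda(x_0,y_0,T_0)\in\Phi_w(T_0)$ and no $T\in\mathcal L_+(Y,Z)$ satisfies $\Lambda(x_0,y_0,T_0)\prec\Lambda(x_0,y_0,T)$.

(ii) The map $T_0$ is a *weak maximal solution* of $(w\text{SD})$ with value $A_0\in\Phi_w(T_0)$ if no $T\in\mathcal L_+(Y,Z)$ and $A\in\Phi_w(T)$ satisfy $A_0\prec A$.

**Theorem 3.1** *Under the assumptions of Theorem 2.1, let $y_0^*$ and $\mu$ satisfy its conclusion. Let $a\in\operatorname{int}L$ and $y_0\in G(x_0)\cap(-K)$. Then $T_a(y_0)=\theta$, the triple $(x_0,y_0,T_a)$ is a weak saddle point, and $T_a$ is a weak maximal solution of $(w\text{SD})$ with value $F(x_0)$.*

*Proof.* We have $T_a(y_0)=-sa$ with $s\ge0$. If $s>0$, then $F(x_0)+T_a(y_0)\prec F(x_0)$, contrary to Theorem 2.1(ii). Hence $T_a(y_0)=\theta$, and Theorem 2.1(ii) says that $\Lambda(x_0,y_0,T_a)=F(x_0)\in\Phi_w(T_a)$.

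Let $T\in\mathcal L_+(Y,Z)$. Since $T(y_0)\in-L$, the relation $F(x_0)\prec A$ implies $\Lambda(x_0,y_0,T)\prec A$. The latter is false for $A=\Lambda(x_0,y_0,T)$ by Lemma 1.1(a), and false for $A\in\Phi_w(T)$ by definition. These are the two remaining assertions. ∎

This proves [6, Theorem 3.2] with the same correction. Example 2.1 refutes the clause $y_0^*\neq\theta$ there as well, and (H4) restores it.
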